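# Locating a minimizer of a piecewise smooth function with quadratic growth from 2n − 1 second-order samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second-order ε-jet of a nonsmooth function on $\mathbb R^n$ collects its second-order Taylor expansions in a ball of radius ε. In this article, we determine how many of its elements must be sampled to locate a minimizer. Let $n\ge2$, let the function be piecewise $C^2$, or locally Lipschitz and definable with locally bounded Hessians, and let a local minimizer with quadratic growth lie within $\varepsilon/2$ of the center of the ball. We construct a deterministic scheme that, for a sufficiently small tolerance parameter, samples at most $2n-1$ elements and finds the minimizer up to an error $o(\varepsilon)$. It uses only linear algebra and needs no convexity, max-type structure or further nondegeneracy. If the pieces have Hölder continuous Hessians, iterating it gives local R-superlinear convergence with $2n-1$ oracle calls per step, regardless of the number of pieces. The number $2n-1$ is exact in the worst case. For every factor below one, there is a family of nonconvex piecewise smooth functions with uniform constants on which every scheme with $2n-2$ samples from a local oracle fails, with probability at least $1/3$, to reduce the error bound $\varepsilon/2$ by that factor.

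## 1 Introduction

Gradient sampling [4] replaces the gradient of a nonsmooth function $f:\mathbb R^n\to\mathbb R$ by gradients taken at several points of a small ball. Its sample size comes from Carathéodory's theorem: $n+1$ gradients can represent any element of their convex hull. In [7], Gebken introduced a second-order counterpart of the set being sampled, the *second-order ε-jet*, and modeled $f$ by the maximum of the corresponding Taylor polynomials. He remarked that Carathéodory's bound is not expected to carry over and that many more samples should be needed ([7], Section 4.2). This raises the question of what the right number is, if the aim is to do what one Newton step does for a smooth function: to turn an error of order $\varepsilon$ into an error $o(\varepsilon)$.

The closest result is due to Gebken and Ulbrich [8, 9]. For a maximum of finitely many $C^3$ functions with quadratic growth, their second-order method converges locally with any R-order below $3/2$. The number of iterations per step is bounded by the number of selection functions ([8], Lemma 4.1), which can be exponential in $n$, and each iteration globally minimizes a nonconvex model. The bundle Newton method of Lewis and Wylie [11] keeps at most $n+1$ samples. Its analysis requires a max-type function with affinely independent gradients, strict complementarity and second-order sufficiency, as well as an initial sample from every activity region. SuperPolyak, by Charisopoulos and Davis [5], needs about $n$ subgradients per superlinear step, but assumes linear growth and a known optimal value. For explicitly given nonlinear programs satisfying the Mangasarian–Fromovitz condition, Anitescu [1] obtained superlinear convergence under quadratic growth using quadratically constrained subproblems.

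In this article, we will show that for $n\geq 2$ the answer is $2n-1$. We assume that $x^*$ is a local minimizer with quadratic growth and that a point $x$ and a radius $\varepsilon$ with $\|x-x^*\|\le\varepsilon/2$ are known.

- Let $f$ be piecewise $C^2$, or locally Lipschitz and definable with locally bounded Hessians. For a sufficiently small tolerance, $2n-1$ elements of the ε-jet determine $x^*$ up to $o(\varepsilon)$ (Lemma 3.2 and Theorem 4.4). The error is $O(\varepsilon^{3/2})$ if the pieces have Lipschitz Hessians. This recovers the local orders of the second-order method in [8], with a number of oracle calls that depends only on $n$ (Corollary 4.5).
- With $2n-2$ samples from a local oracle, essentially no progress can be guaranteed, even with randomization (Theorem 5.3). This is a worst-case statement over families of nonconvex piecewise smooth functions with uniform constants. It holds for samples taken anywhere if the Hessians of the pieces are uniformly $1/3$-Hölder, and for samples from the ε-ball if they are uniformly Lipschitz.

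The reason for the number is that a coordinate can be learned twice. A piece like $z_1^2$ determines $x_1^*$ up to $o(\varepsilon)$, whereas a piece like $|z_1|$ determines it up to $O(\varepsilon^2)$. Until the finer information is available, the second piece can hide everything of size $\varepsilon^2$. For the last coordinate, the coarse information is enough.

Several ingredients are borrowed. Treating Taylor expansions as equations, and showing that each sample either succeeds or increases a rank, is the first-order idea of [5]. The affine subspace on which linearizations agree and the associated Lagrangian appear in [11]. We also use the second-order correction from sequential quadratic programming [14], and our use of curvature is related to conjugate directions and to deflation [12]. The lower bound follows the general pattern of local oracles [13], random instances [18] and information that is revealed one item at a time [17]. To our knowledge, the scheme with two nested affine subspaces, the hard family and the exact count are new.

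Section 2 fixes the setting. Section 3 describes the jet near a minimizer and shows that the maximum of Taylor polynomials may need exponentially many samples. Sections 4 and 5 contain the upper and the lower bound, and Section 6 lists open questions.

## 2 Basic concepts

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $B_\varepsilon(x)$ is the closed Euclidean ball. Let $f$ be locally Lipschitz. Let $D^2$ be the set of points near which $f$ is differentiable and at which $\nabla f$ is differentiable. We assume that $D^2$ is dense and, as in [7], that $\nabla^2f$ is bounded on bounded subsets of $D^2$.

**Definition 2.1** ([7]). *The set $\mathcal J_0^2f(y)$ consists of all limits of $(y^i,f(y^i),\nabla f(y^i),\nabla^2f(y^i))$ with $y^i\in D^2$ and $y^i\to y$. The* second-order ε-jet *of $f$ at $x$ is $\mathcal J^2_\varepsilon f(x):=\bigcup_{y\in B_\varepsilon(x)}\mathcal J_0^2f(y)$.*

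We identify $J=(y,f(y),\xi,\mathcal H)$ with its base point $y$ and the polynomial
$$p_J(z):=f(y)+\xi^\top(z-y)+\tfrac12(z-y)^\top\mathcal H(z-y).$$
To *sample at $y$* is to obtain one element of $\mathcal J_0^2f(y)$ from an oracle. The oracle is *local* if it gives the same answer at $y$ for any two functions that agree near $y$.

A *sampling scheme* receives $x$ and $\varepsilon$, chooses each sample point based on the previous answers, and finally returns a point. A randomized scheme is a random choice of a deterministic one.

A continuous function is *piecewise $C^2$* if, locally, its value at each point is the value of one of finitely many $C^2$ *selection functions* $f_s$. Such functions are locally Lipschitz [15]. The following lemma shows that they satisfy the other assumptions above as well.

**Lemma 2.2.** *If $f$ is piecewise $C^2$, then $D^2$ is dense, and every element of $\mathcal J_0^2f(y)$ equals $(y,f_s(y),\nabla f_s(y),\nabla^2f_s(y))$ for some $s$.*

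*Proof.* Every small ball is covered by the finitely many closed sets $\{f=f_s\}$, so one of them has an interior point in the ball. This proves density.

Let $y\in D^2$, and let $P$ and $P_s$ be the second-order Taylor polynomials of $f$ and $f_s$ at $y$. Suppose that $P\ne P_s$ for all $s$. Then there is a direction $h$ such that none of the polynomials $t\mapsto(P-P_s)(y+th)$ is zero. Hence $f(y+th)\ne f_s(y+th)$ for all $s$ and all small $t>0$, a contradiction. For limits of points in $D^2$, pass to a subsequence on which $s$ is constant. ∎

*Definable* means definable in an o-minimal structure over the real field; semialgebraic functions are an example. We use the cell decomposition, monotonicity and curve selection theorems [6]. We also use the following theorem of Kurdyka and Parusiński [10]: every definable set is a finite union of definable sets $A_i$ such that any $y,y'\in A_i$ are joined by a definable arc in $A_i$ of length at most a constant times $\|y-y'\|$.

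## 3 The second-order ε-jet near a minimizer

In this section, we will isolate the properties that our scheme uses. Near a minimizer, all polynomials $p_J$ almost pass through $(x^*,f(x^*))$, and they do so with almost one of finitely many slopes.

**Definition 3.1.** *Let $G\subseteq\mathbb R^n$ be finite, $K\ge1$ and $r>0$. Let $\omega:[0,r]\to[0,\infty)$ be nondecreasing with $\omega(t)\to0$ as $t\to0$. The class $\mathcal F(G,K,r,\omega)$ consists of all pairs $(f,x^*)$ such that, for all $y\in B_r(x^*)$ and $J\in\mathcal J_0^2f(y)$, with $t:=\|y-x^*\|$,*
$$f(y)\ge f(x^*)+t^2/K,\tag{1}$$
$$\|\nabla^2p_J\|\le K,\qquad|p_J(x^*)-f(x^*)|\le\omega(t)t^2,\qquad\operatorname{dist}(\nabla p_J(x^*),G)\le\omega(t)t.\tag{2}$$

Condition (1) is *quadratic growth*. Apart from the finiteness of $G$, condition (2) is a form of second-order semismoothness (cf. [16]). The next lemma shows that it holds automatically in the cases of interest. Part (b) adapts the curve selection argument of [3].

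**Lemma 3.2.** *Let $f$ have quadratic growth at $x^*$. Then $(f,x^*)$ belongs to some class $\mathcal F(G,K,r,\omega)$ in each of the following cases.*

*(a) $f$ is piecewise $C^2$. If the selection functions have $\alpha$-Hölder Hessians, then one can take $\omega(t)=Ct^\alpha$.*

*(b) $f$ is locally Lipschitz and definable with locally bounded Hessians. If $f$ is semialgebraic, then one can take $\omega(t)=Ct^\alpha$ for some $\alpha\in(0,1]$.*

*Proof.* (a) Near $x^*$, only selection functions with $f_s(x^*)=f(x^*)$ are active. Let $G$ be the set of their gradients at $x^*$, and let $\omega(t)$ be the largest oscillation of their Hessians on $B_t(x^*)$. Then (2) follows from Lemma 2.2 and Taylor's theorem.

(b) Assume $x^*=0$, and decompose $D^2\cap B_1(0)$ into sets $A_i$ as in Section 2. Definable arcs are piecewise $C^1$, and the chain rule applies to $\nabla f$ along arcs in $D^2$. Hence $\nabla f$ is Lipschitz on each $A_i$. If $0\in\overline{A_i}$, then $\nabla f|_{A_i}$ therefore has a limit $g_i$ at $0$. Let $G$ be the set of these limits.

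For $y\in D^2\setminus\{0\}$ with Taylor polynomial $p_y$, define
$$\Delta(y):=\frac{|p_y(0)-f(0)|}{\|y\|^2}+\frac{\operatorname{dist}(\nabla p_y(0),G)}{\|y\|}.$$
Suppose that $\Delta(y)\not\to0$ as $y\to0$. By curve selection, there is a definable $C^1$ curve $y(t)$ in some $A_i$, with $\|y(t)\|=t$, on which $\Delta$ is bounded away from zero. By monotonicity and l'Hôpital's rule, $y(t)/t$ and $\dot y(t)$ have a common limit $e$, and $\nabla^2f(y(t))$ has a limit $\mathcal H$. Integrating twice along the curve gives
$$\nabla f(y(t))=g_i+t\mathcal He+o(t),\qquad f(y(t))=f(0)+g_i^\top y(t)+\tfrac12t^2e^\top\mathcal He+o(t^2).$$
Substitution yields $\nabla p_{y(t)}(0)=g_i+o(t)$ and $p_{y(t)}(0)=f(0)+o(t^2)$, a contradiction.

Thus $\omega(t):=\sup\{\Delta(y):y\in D^2,\ 0<\|y\|\le2t\}$ tends to zero, and (2) follows for small $r$ by passing to limits. If $f$ is semialgebraic, then so is $\omega$, which implies $\omega(t)\le Ct^\alpha$ near zero. ∎

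The method in [7] minimizes the model $\max_{J\in W}p_J$ over $B_\varepsilon(x)$ for a finite set $W\subseteq\mathcal J^2_\varepsilon f(x)$. For this model, the expectation that many samples are needed is correct.

**Example 3.3.** Let $\Sigma$ be a finite set of unit vectors such that every unit vector $w$ satisfies $|s^\top w|\ge1/2$ for some $s\in\Sigma$. Let
$$f(z):=\max_{s\in\Sigma}\ 8(s^\top z)^2-\|z\|^2.$$
Then $(f,0)\in\mathcal F(\{0\},14,1,0)$, and every $p_J$ is one of the selection functions.

The set $\{w:|s^\top w|\ge1/3\}$ occupies at most the fraction $2e^{-n/18}$ of the unit sphere ([2], Lemma 2.2). So if $|W|<\frac12e^{n/18}$, then some unit vector avoids these sets for all sampled $s$, and the model is negative there. By homogeneity, all minimizers of the model over $B_\varepsilon(0)$ then have distance $\varepsilon$ from $x^*=0$, no matter how $W$ was chosen.

The maximum only uses the inequality $p_J(x^*)\lesssim f(x^*)$. In the following section, we will use the two-sided information in (2).

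## 4 A scheme with 2n − 1 samples

### 4.1 The algorithm

The scheme stores the first sampled polynomial $p_0$ and some later ones $p_1,\dots,p_k$. From these it forms
$$E:=(p_1-p_0,\dots,p_k-p_0):\mathbb R^n\to\mathbb R^k,\qquad B:=DE(x),\qquad A:=\{z:E(x)+B(z-x)=0\}.$$
Let $\Pi$ be the orthogonal projection onto $\ker B$, let $B^+$ be the pseudoinverse of $B$, and let $v:=\Pi\nabla p_0(x)$. For $k=0$, we have $A=\mathbb R^n$ and $\Pi=I$, and terms containing $B^+$ are zero.

The scheme also stores an affine subspace $X\subseteq A$ of candidates for $x^*$. A sample with a new slope lowers the dimension of $A$. A sample without a new slope must owe its value to curvature, and this lowers the dimension of $X$.

---

**Algorithm 1** Locating the minimizer

**Require:** Point $x$, radius $\varepsilon>0$, tolerance $\tau>0$.

1. Sample at $y=x$ and call the polynomial $p$. Set $p_0=p$, $k=0$ and $X=\mathbb R^n$.
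2. If $\|\Pi\nabla(p-p_0)(x)\|\ge\tau$, then set $p_{k+1}=p$ and $k=k+1$, update $E,B,A,\Pi,v$, replace $X$ by its orthogonal projection onto the new $A$, and go to step 4.
3. If $\|v\|<\tau$, then set $\lambda=(B^+)^\top\nabla p(x)$ and $\mathcal L=p-\lambda^\top E$, and compute the maximum $\mu$ of $e^\top\nabla^2\mathcal L\,e$ over unit vectors $e$ parallel to $X$, with a maximizer $e$.
   - If $\mu<\tau$, return $y$.
   - Otherwise, *cut*: replace $X$ by $\{z\in X:e^\top\nabla\mathcal L(z)=0\}$.
4. Let $c$ be the orthogonal projection of $x$ onto $X$. If $\dim X=0$, return $c$. If $\|v\|\ge\tau$, replace $c$ by $c-\frac34\varepsilon v/\|v\|$.
5. Sample at $y=c-B^+E(c)$, call the polynomial $p$, and go to step 2.

---

Each pass requires only projections, a pseudoinverse and a symmetric eigenvalue problem of size at most $n$.

### 4.2 Analysis

Let $(f,x^*)\in\mathcal F(G,K,r,\omega)$ and $f^*:=f(x^*)$. Let $\sigma$ be the smallest positive distance between a point of $G\cup\{0\}$ and the affine hull of a nonempty subset of $G$, with $\sigma:=\infty$ if there is none. We assume
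$$\|x-x^*\|\le\varepsilon/2,\qquad2\varepsilon\le r,\qquad0<\tau\le\min\{\sigma/2,\,1/K\},\tag{3}$$
and define
$$\eta_j:=\tau^{-j}(\omega(2\varepsilon)+\varepsilon),\qquad\eta:=\eta_n.$$
Note that $\varepsilon\le\eta_0\le\dots\le\eta_n$ and $\varepsilon\le\eta\tau$.

In this subsection, the constants in $O(\cdot)$ depend only on $n,G,K$, and $\eta$ is assumed to be below a threshold depending only on $n,G,K$. We only follow the algorithm through $2n-1$ samples, so the constants may be enlarged in each pass.

By (2), every polynomial $p$ sampled in $B_\varepsilon(x)$ has a slope $g(p)\in G$ with
$$p(x^*)=f^*+O(\eta_0\varepsilon^2),\qquad\nabla p(x^*)=g(p)+O(\eta_0\varepsilon),\qquad\nabla^2p=O(1).\tag{4}$$
In particular, $\nabla p(x)=g(p)+O(\varepsilon)$.

Let $g_i:=g(p_i)$ and $\Gamma:=\operatorname{aff}\{g_0,\dots,g_k\}$. Let $\bar B$ be the matrix with rows $(g_i-g_0)^\top$ for $i=1,\dots,k$, and let $\bar\Pi$ be the orthogonal projection onto $\ker\bar B$. We call the state of the algorithm *valid* if the following hold.

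- **(V1)** The polynomials $p_0,\dots,p_k$ were sampled in $B_\varepsilon(x)$, and $g_0,\dots,g_k$ are affinely independent.
- **(V2)** $X\subseteq A$ and $\operatorname{dist}(x^*,X)=O(\eta_j\varepsilon)$, where $j\le n$ is the number of cuts so far.
- **(V3)** If $0\notin\Gamma$, then $X=A$.

We first show that the tests in the algorithm detect the affine relations between the slopes.

**Lemma 4.1.** *Assume (V1). Then $B$ has full row rank, $B^+=O(1)$, $\Pi=\bar\Pi+O(\varepsilon)$ and $\operatorname{dist}(x^*,A)=O(\varepsilon^2)$. For $p$ sampled in $B_\varepsilon(x)$, the test in step 2 holds if and only if $g(p)\notin\Gamma$. Furthermore, $\|v\|\ge\tau$ if and only if $0\notin\Gamma$, and in that case $\|v\|\ge\sigma/2$.*

*Proof.* We have $B=\bar B+O(\varepsilon)$, and $\bar B$ is one of finitely many matrices of full row rank. This gives the first three claims. By (4), $E(x^*)=O(\eta_0\varepsilon^2)$. Hence $E(x)+B(x^*-x)=O(\varepsilon^2)$, which gives the fourth. Finally,
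$$\|\Pi\nabla(p-p_0)(x)\|=\operatorname{dist}(g(p),\Gamma)+O(\varepsilon),\qquad\|v\|=\operatorname{dist}(0,\Gamma)+O(\varepsilon).$$
Each of the two distances is either zero or at least $\sigma\ge2\tau$. The error terms are smaller than $\tau$, since $\varepsilon\le\eta\tau$. ∎

Next, we consider the new sample point. Let $V\subseteq\ker B$ be the linear space parallel to $X$, and let $w:=y-x^*$.

**Lemma 4.2.** *Assume that steps 4 and 5 are carried out in a valid state. Then*
$$y\in B_\varepsilon(x),\qquad E(y)=O(\varepsilon^3),\qquad\operatorname{dist}(w,V)=O(\eta_j\varepsilon).\tag{5}$$
*If $0\notin\Gamma$, then the new sample satisfies $g(p)\notin\Gamma$.*

*Proof.* Let $c_0$ be the projection of $x$ onto $X$. By (V2), $\|c_0-x\|\le\varepsilon/2+O(\eta\varepsilon)$. If $\|v\|\ge\tau$, then $X=A$ by (V3), so $v\in V$ and $v\perp c_0-x$. In either case, $c\in X$ and
$$\|c-x\|^2\le\left(\tfrac14+\tfrac9{16}+O(\eta)\right)\varepsilon^2.$$
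Since $c\in A$, we have $E(c)=O(\varepsilon^2)$, so $y-c=O(\varepsilon^2)$. Together with (V2), this proves the first and third claims in (5). The second follows from $DE(c)=B+O(\varepsilon)$, which gives
$$E(y)=E(c)-BB^+E(c)+O(\varepsilon^3)=O(\varepsilon^3).$$

Now let $0\notin\Gamma$, and suppose that $g:=g(p)\in\Gamma$. Then $\bar\Pi g=\bar\Pi g_0$, so $\Pi g=v+O(\varepsilon)$. Using $f(y)=p(y)$, (4) and (5), we obtain
$$f(y)-f^*=g^\top w+O(\varepsilon^2)=v^\top w+O(\eta\varepsilon).$$
On the other hand,
$$v^\top w=v^\top(x-x^*)-\tfrac34\varepsilon\|v\|+O(\varepsilon^2)\le-\tfrac18\sigma\varepsilon+O(\varepsilon^2).$$
Thus $f(y)<f^*$, contradicting (1). ∎

Note that (5) holds trivially for the first sample. The remaining case is that of a sample without a new slope, and this is where quadratic growth enters.

**Lemma 4.3.** *Assume that the state is valid, that $\dim X\ge1$, that $p$ was sampled at a point $y$ satisfying (5), and that $0,g(p)\in\Gamma$. Then step 3 either returns $y$ with $\|y-x^*\|=O(\sqrt\eta\,\varepsilon)$, or it lowers $\dim X$ by one and leaves the state valid.*

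*Proof.* Since $0\in\Gamma$, the set $\Gamma$ is the row space of $\bar B$, so $\bar\Pi$ vanishes on $\Gamma$. We have $\lambda=O(1)$ and $\nabla^2\mathcal L=O(1)$. By the choice of $\lambda$,
$$\nabla\mathcal L(x)=\Pi\nabla p(x)=\bar\Pi g(p)+O(\varepsilon)=O(\varepsilon).$$
Hence $\nabla\mathcal L(x^*)=O(\varepsilon)$.

By (4), we also have $\nabla\mathcal L(x^*)=\gamma+O(\eta_0\varepsilon)$ with $\gamma:=g(p)-\bar B^\top\lambda\in\Gamma$. Thus $\gamma=O(\varepsilon)$ and $\Pi\gamma=(\Pi-\bar\Pi)\gamma=O(\varepsilon^2)$. Consequently,
$$\nabla\mathcal L(x^*)=O(\varepsilon),\qquad\Pi\nabla\mathcal L(x^*)=O(\eta_0\varepsilon).\tag{6}$$

Let $w_V$ be the orthogonal projection of $w$ onto $V$. By (5) and (6), $\nabla\mathcal L(x^*)^\top w=O(\eta\varepsilon^2)$. By (4) and (5),
$$\mathcal L(x^*)=f^*+O(\eta\varepsilon^2),\qquad\mathcal L(y)=f(y)+O(\varepsilon^3).$$
Expanding the quadratic polynomial $\mathcal L$ at $x^*$ therefore gives
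$$\frac{\|w\|^2}{K}\le f(y)-f^*=\tfrac12w_V^\top\nabla^2\mathcal L\,w_V+O(\eta\varepsilon^2).$$
If $\mu<\tau$, then the quadratic term on the right is at most $\|w\|^2/(2K)$. Hence $\|w\|^2=O(\eta\varepsilon^2)$.

If $\mu\ge\tau$, then the affine function $z\mapsto e^\top\nabla\mathcal L(z)$ has slope $\mu$ along $e\in V$. So the cut defines a hyperplane in $X$. Let $\hat z$ be the point of the old $X$ closest to $x^*$. By (V2), (6) and $\Pi e=e$, we have $e^\top\nabla\mathcal L(\hat z)=O(\eta_j\varepsilon)$. The point
$$\hat z-\mu^{-1}\big(e^\top\nabla\mathcal L(\hat z)\big)e$$
lies in the new $X$ and has distance $O(\eta_{j+1}\varepsilon)$ from $x^*$. This is (V2). Condition (V1) is unaffected, and (V3) is vacuous. ∎

It remains to count the samples.

**Theorem 4.4.** *There are $C,\bar\eta>0$, depending only on $n,G,K$, with the following property. Let $(f,x^*)\in\mathcal F(G,K,r,\omega)$, assume (3), and assume*
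$$\eta=\tau^{-n}(\omega(2\varepsilon)+\varepsilon)\le\bar\eta.$$
*Then, for every oracle, Algorithm 1 samples at most $2n-1$ elements, all from $\mathcal J^2_\varepsilon f(x)$, and returns a point $z$ with*
$$\|z-x^*\|\le C\sqrt\eta\,\varepsilon.$$
*In particular, for fixed $\tau$, the error is $o(\varepsilon)$ uniformly over the class.*

*Proof.* The state is valid after step 1, and step 3 preserves validity by Lemma 4.3.

Consider an update in step 2. By Lemma 4.1, it preserves (V1) and replaces $A$ by a hyperplane $A'$ of $A$ with $\operatorname{dist}(x^*,A')=O(\varepsilon^2)$. Projecting onto $A'$ does not increase $\dim X$. Since the projection is nonexpansive, it increases $\operatorname{dist}(x^*,X)$ by at most $\operatorname{dist}(x^*,A')$. It maps $A$ onto $A'$, and $\Gamma$ only grows. So (V2) and (V3) are preserved too.

Let $d:=\dim A+\dim X$, which is initially $2n$. Consider any sample after the first. If $g(p)\notin\Gamma$, then step 2 lowers $d$. Otherwise $0\in\Gamma$ by Lemma 4.2, and step 3 either returns or lowers $d$.

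For the first sample there are two cases. If $g_0=0$, then step 3 returns or lowers $d$. If $g_0\ne0$, then $d$ is unchanged, but by Lemma 4.2 the second sample triggers step 2 while $X=A$, which lowers $d$ by two.

Thus, if the algorithm is still running after $i\ge2$ samples, then $d\le2n-i$. A further sample is only drawn if $\dim X\ge1$, and then $d\ge2$. This forces $i\le2n-2$. Since $2\le2n-1$, at most $2n-1$ samples are drawn in every case.

A point returned in step 3 has the claimed accuracy by Lemma 4.3, and a point returned in step 4 has it by (V2). ∎

### 4.3 Local convergence

As in [8], we obtain a local method by prescribing the radii. Letting the tolerance decrease slowly removes the need to know $G$ and $K$.

**Corollary 4.5.** *Let $(f,x^*)\in\mathcal F(G,K,r,\omega)$ with $\omega(t)\le C't^\alpha$ and $\alpha\in(0,1]$, and let $1<\nu<1+\alpha/2$. Let $\varepsilon_0>0$ be sufficiently small and $\|x^0-x^*\|\le\varepsilon_0/2$. Set $\varepsilon_{i+1}:=\varepsilon_i^\nu$, and let $x^{i+1}$ be the output of Algorithm 1 for $x=x^i$, $\varepsilon=\varepsilon_i$ and $\tau=1/|\ln\varepsilon_i|$. Then*
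$$\|x^i-x^*\|\le\tfrac12\varepsilon_0^{\nu^i}\qquad\forall i\geq 0,$$
*and $x^i$ is computed with at most $(2n-1)i$ oracle calls.*

*Proof.* Suppose that $\|x^i-x^*\|\le\varepsilon_i/2$. For small $\varepsilon_0$, Theorem 4.4 applies and bounds the next error by a constant times $\varepsilon_i^{1+\alpha/2}|\ln\varepsilon_i|^{n/2}$. This is at most $\varepsilon_i^\nu/2$, so the claim follows by induction. ∎

## 5 Fewer samples do not suffice

In this section, we will construct functions that have to reveal each of the first $n-1$ coordinates of $x^*$ twice before they reveal the last one.

### 5.1 A family of test functions

Fix $\kappa\in(0,1/2)$. Choose $\zeta>0$ with $(n+2)\zeta\le1/4$ and $\kappa+2n\zeta\le(1-n\zeta)/2$. Let
$$m:=18n^2(4n)^{2n},\qquad\rho:=\frac{\zeta}{4m},\qquad Z:=\{4\rho j:j=1,\dots,m\}\subseteq(0,\zeta].$$
The functions depend on $\varepsilon$ and on the parameters
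$$a_1,\dots,a_{n-1}\in Z^{n+1},\qquad b_1,\dots,b_n\in Z,\qquad\delta\in\{(\rho/8)^j:j=1,\dots,m\},\qquad\varsigma\in\{-1,1\}.$$
Define
$$\begin{aligned}h_i(z)&:=z_i+a_i^\top(z,\varepsilon),&\beta_i&:=b_i\varepsilon^{4/3},&R_i&:=\rho\varepsilon\qquad(i<n),\\h_n(z)&:=z_n,&\beta_n&:=\varsigma(\kappa+b_n)\varepsilon,&R_n&:=\varepsilon^{3/4},\end{aligned}$$
and $u_i:=h_i-\beta_i$. We take $\varepsilon\le1$ so small that $|\beta_i|\le R_i/6$ for all $i$ and $4\varepsilon^{3/2}<2\rho\varepsilon^{4/3}$.

The map $u=(u_1,\dots,u_n)$ has the form $u(z)=Q(z-x^*)$ with $\|Q-I\|\le n\zeta$, which defines $x^*$. We have $x_n^*=\beta_n$. Since $\|u(0)\|\le(\kappa+2n\zeta)\varepsilon$, we also have $\|x^*\|\le\varepsilon/2$.

Let $\psi(t):=t^2/(1+t^2)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. Set
$$\phi_i:=\psi\big(h_i-\beta_i\chi(h_i/R_i)\big).$$
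This function vanishes where $u_i=0$, but it conceals $\beta_i$ wherever $|h_i|>R_i$.

If $\chi(h_i/R_i)\ne1$, then $|u_i|\ge R_i/3\ge2|\beta_i|$. So the argument of $\psi$ always has modulus between $|u_i|/2$ and $3|u_i|/2$. Since $\psi(t)\le|t|/2$, we obtain
$$\psi(u_i/2)\le\phi_i\le|u_i|.\tag{7}$$
Finally, define
$$F_i:=\max\{|u_1|,\dots,|u_{i-1}|,\phi_i\},\qquad f:=\min_{1\le i\le n}\max\big\{F_i,\ 4\|u\|_\infty-4|u_i|/\delta\big\}.\tag{8}$$
By (7), $0\le F_1\le\dots\le F_n\le\|u\|_\infty$.

**Lemma 5.1.** *There are a finite set $G$ and $K\ge1$, independent of $\varepsilon$ and of the parameters, such that $(f,x^*)\in\mathcal F(G,K,1,Kt^{1/3})$.*

*Proof.* The function $f$ is a continuous selection of the smooth functions $\phi_i$, $\pm u_i$ and $\pm4u_j\pm4u_i/\delta$, all of which vanish at $x^*$. Their gradients at $x^*$ depend only on $Q$ and $\delta$, so they lie in a fixed finite set $G$.

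Write $\phi_i=\Psi\circ h_i$. Outside $[-R_i,R_i]$, we have $\Psi=\psi$. On this interval, the chain rule, $|\psi'(t)|\le2|t|$ and $\beta_i=O(R_i^{4/3})$ give
$$\Psi''=O(1),\qquad\Psi'''=O(1+|\beta_i|/R_i^2)=O(R_i^{-2/3}).$$
Hence the Hessians of all selection functions are uniformly bounded and uniformly $1/3$-Hölder. Now (2) follows as in Lemma 3.2(a).

For each $i$, either $|u_i|\ge\delta\|u\|_\infty/2$, in which case $F_i\ge\psi(\delta\|u\|_\infty/4)$ by (7), or the second entry of the maximum in (8) is at least $2\|u\|_\infty$. Thus $f\ge\psi(\delta\|u\|_\infty/4)$, which implies (1) with a uniform constant. ∎

### 5.2 The information in one sample

We call the $2n-2$ parameters $a_1,b_1,\dots,a_{n-1},b_{n-1}$ *secrets*, and we consider the following *list* of at most $4n$ functions:

- $\pm u_i$ and $\phi_i$ for $i<n$, which *involve* the secrets $a_i$ and $b_i$;
- $\psi\circ h_i$ for $i<n$, which involves only $a_i$;
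- $\psi\circ h_n$, which involves no secret.

No function in the list depends on $b_n$, $\delta$ or $\varsigma$.

For $y\in\mathbb R^n$, let $M:=\max\{\|y\|_\infty,\varepsilon\}$. The choice of $\zeta$ gives
$$\|u(y)-y\|_\infty\le M/2,\qquad\text{so}\qquad\|u(y)\|_\infty\le2M.\tag{9}$$
Given a set $S$ of secrets, we call $y$ *generic for $S$* if the following hold for all $i<n$.

- **(G1)** If $a_i\notin S$, then $|h_i(y)|\ge2\rho M$.
- **(G2)** If $b_i\notin S$, then $|u_i(y)|\ge2\rho\varepsilon^{4/3}$.
- **(G3)** $|u_i(y)|\notin[\rho\delta M/2,\,2\delta M]$.
- **(G4)** $\|u(y)\|_\infty\ge\rho M$ for both values of $\varsigma$.

A generic sample reveals at most one new secret, and it says nothing about $\varsigma$ as long as a secret is left.

**Lemma 5.2.** *Let $|S|\le2n-3$, and let $y$ be generic for $S$. Then, near $y$, the function $f$ does not depend on $\varsigma$ and is a maximum of functions from the list, each of which involves at most one secret outside $S$.*

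*Proof.* Let $l$ be the smallest $i<n$ with $|u_i(y)|>2\delta M$, and let $l:=n$ if there is none. This index does not depend on $\varsigma$.

For $i<l$, (G3) and (G4) give $|u_i(y)|<\delta\|u(y)\|_\infty/2$. So the $i$-th maximum in (8) exceeds $2\|u(y)\|_\infty>F_l(y)$.

Moreover, $|u_l(y)|>\delta\|u(y)\|_\infty$. For $l<n$ this follows from (9), and for $l=n$ it follows from $|u_n(y)|=\|u(y)\|_\infty$. So the $l$-th maximum equals $F_l$ near $y$. The later maxima are at least $F_l$ everywhere. Therefore $f=F_l$ near $y$.

If $a_i\notin S$, then (G1) gives $|u_i(y)|\ge\rho M>2\delta M$, so $l\le i$. Thus $a_i\in S$ for all $i<l$, and the functions $\pm u_i$ occurring in $F_l$ each involve at most one secret outside $S$. It remains to consider $\phi_l$.

*Case 1: $l<n$.* If $a_l\in S$, then $\phi_l$ involves at most the new secret $b_l$. If $a_l\notin S$, then $|h_l(y)|>R_l$ by (G1), so $\phi_l=\psi\circ h_l$ near $y$.

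*Case 2: $l=n$.* All $a_i$ lie in $S$, so $b_j\notin S$ for some $j<n$. If $|y_n|>R_n$, then $\phi_n=\psi\circ h_n$ near $y$. Otherwise, by (G2),
$$\phi_n(y)\le(2R_n)^2=4\varepsilon^{3/2}<2\rho\varepsilon^{4/3}\le|u_j(y)|,$$
so $\phi_n$ can be dropped from $F_n$ near $y$.

In each case, the resulting representation is the same for both values of $\varsigma$. ∎

### 5.3 The lower bound

We now show that for random parameters, all samples of a given scheme are likely to be generic.

**Theorem 5.3.** *Let $n\ge2$ and $\kappa\in(0,1/2)$. There are a finite set $G$, $K\ge1$ and $\bar\varepsilon>0$ such that the following holds for every $\varepsilon\in(0,\bar\varepsilon]$, every local oracle and every, possibly randomized, scheme that starts at $x=0$ and takes at most $2n-2$ samples anywhere in $\mathbb R^n$.*

*There is a pair $(f,x^*)\in\mathcal F(G,K,1,Kt^{1/3})$, with $f$ piecewise $C^\infty$ and $\|x^*\|\le\varepsilon/2$, for which the output $z$ satisfies*
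$$\|z-x^*\|\ge\kappa\varepsilon$$
*with probability at least $1/3$. For schemes that only sample in $B_\varepsilon(0)$, the modulus $Kt^{1/3}$ can be replaced by $Kt$.*

*Proof.* First let the scheme be deterministic. We may assume that it takes exactly $2n-2$ samples and is defined for all conceivable answers. Draw all parameters independently and uniformly.

*Step 1: Fictitious runs.* Fix a word $s=(s_1,\dots,s_{2n-2})$ of names of functions from the list. Run the scheme, answering its $k$-th query $y^k$ with the value, gradient and Hessian of the function $s_k$ at $y^k$. Let $S_k$ be the set of secrets involved in $s_1,\dots,s_{k-1}$. By induction, $y^k$ is a function of the secrets in $S_k$ alone. We bound the probability that $y=y^k$ is not generic for $S_k$.

- For (G1), fix everything except an entry of $a_i$ that multiplies an entry of $(y,\varepsilon)$ of modulus $M$. The $m$ possible values of $h_i(y)$ are $4\rho M$ apart, so at most one violates (G1).
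- For (G2), fix everything except $b_i$. The values of $u_i(y)$ are $4\rho\varepsilon^{4/3}$ apart, so at most one violates (G2).
- For (G3), fix everything except $\delta$. The $m$ possible intervals are disjoint, so at most one contains $|u_i(y)|$.
- If $\|y\|_\infty\ge\varepsilon$, then (G4) follows from (9). Otherwise $M=\varepsilon$, and for each sign, at most one value of $b_n$ gives $|u_n(y)|<\rho\varepsilon$.

The total probability is at most $3n/m$. There are at most $2n(4n)^{2n}$ pairs $(s,k)$. By the choice of $m$, with probability at least $2/3$, every $y^k$ in every fictitious run is generic for its set $S_k$. This event does not depend on $\varsigma$.

*Step 2: The true runs.* Fix parameters in this event, and run the scheme on the two functions with $\varsigma=\pm1$. We claim that, for each $k$, the first $k-1$ answers in both runs are those of one fictitious run with $|S_k|\le k-1$.

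This is clear for $k=1$. If it holds for some $k\le2n-2$, then both runs next sample at the same point $y^k$, which is generic for $S_k$, and $|S_k|\le2n-3$. By Lemma 5.2 and locality, they receive the same answer. By Lemmas 5.2 and 2.2, this answer comes from a function in the list that involves at most one secret outside $S_k$. Taking its name as $s_k$ proves the claim for $k+1$.

Hence both runs return the same point. The last coordinates of the two minimizers differ by more than $2\kappa\varepsilon$, so the error is at least $\kappa\varepsilon$ for one of the signs. The scheme therefore fails with probability at least $1/3$ over the parameters.

For a randomized scheme, this bound holds for each of its realizations. Averaging over the finitely many parameter values gives one function on which it fails with probability at least $1/3$. By Lemma 5.1, this proves the first statement.

*Step 3: Samples in $B_\varepsilon(0)$.* Redefine $\beta_i:=2b_i\varepsilon^2/\rho$ for $i<n$ and $\phi_n:=\psi\circ u_n$, and replace the bound in (G2) by $4\varepsilon^2$. The values of $u_i(y)$ in Step 1 are now $8\varepsilon^2$ apart, so the probability estimate is unchanged.

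Since $\beta_i=O(R_i^2)$ for $i<n$, the third derivatives in Lemma 5.1 are uniformly bounded, which gives the modulus $Kt$. For $y\in B_\varepsilon(0)$, we have $\phi_n(y)\le(3\varepsilon/2)^2<4\varepsilon^2$. So $\phi_n$ can always be dropped in Case 2 of Lemma 5.2. The rest of the proof is the same. ∎

Returning $x$ without any sample already has error at most $\varepsilon/2$, and $\kappa$ may be arbitrarily close to $1/2$. Combining Theorems 4.4 and 5.3 gives the answer to our question.

**Corollary 5.4.** *Let $n\ge2$ and fix a local oracle. The smallest number of samples with which, for every class $\mathcal F(G,K,r,\omega)$, some scheme reduces the error bound $\varepsilon/2$ to $o(\varepsilon)$ uniformly over the class is $2n-1$.*

## 6 Conclusion and outlook

We have shown that $2n-1$ elements of the second-order ε-jet are sufficient, and in the worst case necessary, for a Newton-like step towards a minimizer with quadratic growth of a piecewise $C^2$ function. The upper bound also covers locally Lipschitz definable functions with locally bounded Hessians. The maximum of Taylor polynomials can need exponentially many samples for the same task, so this cost comes from the model and not from the information in the jet.

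Several questions remain open.

- The functions in Section 5 are built from both minima and maxima and are nonconvex. We do not know whether fewer samples suffice for convex or max-type functions.
- For pieces with uniformly Lipschitz Hessians, our lower bound only covers samples from the ε-ball.
- The finiteness of $G$ is essential to our proof of Theorem 4.4. It excludes, for example, the Euclidean norm and the largest eigenvalue at a point of higher multiplicity.
- Our convergence result is local and requires a valid initial radius, and we have not tested the method numerically. The globalization in [9] is a natural starting point for a practical implementation.
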